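\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Short Proof of Double Concentration for Radial Kernels
in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cohen-Steiner and
De Vitis: a radial kernel matrix sampled from a mixture of concentrated
distributions in $\mathbb{R}^n$ is close in operator norm to a matrix
each of whose blocks is row constant plus column constant. The proof
consists of one algebraic identity and a few variance computations, and
it invokes no result on random matrices. It also gives a stronger
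statement. All logarithmic factors disappear, and for distributions on
the sphere the second derivative of the kernel plays no role.
\end{abstract}

\section{Introduction}

Given points $x_1,\dots,x_N$ drawn from a mixture in $\mathbb{R}^n$,
kernel PCA tries to recover the components from the dominant
eigenvectors of the matrix with entries $h(\|x_i-x_j\|)/N$. To analyze
this method, one needs to approximate that matrix in operator norm by a
simpler one in which the components are visible.

We briefly recall some results in this direction. For a fixed
distribution, Koltchinskii and Gin\'e \cite{KG} proved that the spectrum
of a kernel matrix approaches that of the associated integral operator.
When the dimension is proportional to the sample size, El Karoui
\cite{EK} showed that smooth kernels behave like linear ones on linear
images of vectors with independent coordinates. Amini and Razaee
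\cite{AR} later bounded the deviation of a Lipschitz kernel matrix from
its mean, for Gaussian and related data, by a quantity of the order of
the Lipschitz constant. The result that concerns us is the ``double
concentration'' theorem of Cohen-Steiner and De Vitis
\cite[Theorem~1]{CD}. It requires nothing of the components but
exponential concentration. It says that once row and column means are
subtracted in each block, the remainder is much smaller than its
individual entries suggest, by a factor $\sqrt n$ in the case of Gaussian
distance matrices.

The only proof of this theorem that we are aware of is the original one.
It studies the feature map $x\mapsto h(\|x-\cdot\|)$, whose directional
derivatives are modified by Lipschitz extension on a ball and, in the
spherical case, outside a slab as well. The resulting estimates are moved
to an auxiliary sample of size exponential in $n$, using convergence
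rates in transportation distance \cite{FG}. They are then moved to the
actual sample by Tropp's theorem on random principal submatrices
\cite{Tropp}. Other ways to pass from an integral operator to a sample
have appeared since. Kaushik, Romberg and Muthukumar \cite{KRM} combine
decoupling with the noncommutative Khintchine inequality, and Fernandez
and Zhu \cite{FZ} combine it with the matrix Chernoff bound.

\vspace{0.5cm}

In this paper, we show that none of these tools is needed. We keep the
plan of \cite{CD}, which is to prove that the centered feature map has a
small Lipschitz constant and then to use concentration a second time. Two
observations shorten the argument. The first is that the Lipschitz
estimate follows, in the Euclidean and spherical cases alike, from the
one-line identity (\ref{eq:key}) below, without modifying the
derivatives.

The second concerns sampling. The square of a sampled matrix can be
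compared with the square of the operator by computing variances entry by
entry. This idea is due to Frieze, Kannan and Vempala \cite{FKV}; related
comparisons for kernels appear in Rosasco, Belkin and De Vito \cite{RBD}
and in Bonami and Karoui \cite{BK}. For a general bounded kernel it leaves
an error of order $N^{-1/4}$, which is too large. Here, however, the
Lipschitz estimate also bounds the Hilbert--Schmidt norm of the centered
kernel, and this brings the error down to the required rate.

The next two sections state the results, and the last two prove them. The
constants implicit in $O()$ depend only on the constants in the
hypotheses. In particular, they do not depend on the dimension, the
kernel, the sample size, the number of components or their weights. We
write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for
$L^p$ norms, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt (Frobenius)
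norm.

\section{Radial kernels in high dimensions}

We use the setting of \cite{CD}. A probability measure $\nu$ on
$\mathbb{R}^n$ has \emph{$\sigma$-concentration} if every $1$-Lipschitz
function $F$, with median $m$, satisfies
$$
\nu\{|F-m|\geq t\}\leq O(e^{-t/\sigma})\qquad\text{for all }t>0.
$$
Throughout, $\sigma$ is a fixed constant. Let $\sd_\nu$ denote the
standard deviation under $\nu$. Integrating the tail bound shows that for
an $L$-Lipschitz function $F$ with median $m$,
\begin{equation}\label{eq:conc}
\sd_\nu(F)\leq \|F-m\|_{L^2(\nu)}=O(L).
\end{equation}
If $\nu$ is supported on a set $S$, it is enough that $F$ be
$L$-Lipschitz on $S$, as one sees by replacing $F$ with
$x\mapsto\inf_{y\in S}(F(y)+L\|x-y\|)$.

\subsection{Main result}

Let $\mu=\sum_{i=1}^k w_i\mu_i$ be a mixture whose components have
$\sigma$-concentration, and let
$$
R=\min_i\big(\E_{\mu_i}\|x-\E_{\mu_i}x\|^2\big)^{1/2}
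$$
be their smallest radius. By the \emph{spherical case} we mean that, in
addition, each $\mu_i$ is supported on $S=\{x:\|x\|=\sqrt n\}$ and has a
mean of norm $O(1)$.

Let $h:\mathbb{R}_+\to\mathbb{R}$ be bounded with bounded derivative. For
a sample $X$ of $N$ independent points from $\mu$, let $\Phi_h(X)$ be the
matrix with entries $h(\|x-y\|)/N$, for $x,y\in X$. Let $A$ be the matrix
whose entry, for $x$ drawn from $\mu_i$ and $y$ drawn from $\mu_j$, is
given by
\begin{align*}
N A_{xy}={}&\int h(\|x-z\|)\,d\mu_j(z)+\int h(\|y-z'\|)\,d\mu_i(z')\\
&-\iint h(\|z-z'\|)\,d\mu_i(z)\,d\mu_j(z').
\end{align*}
When $h$ is twice differentiable on $[R/2,\infty)$, set
$$
c_h=\sup_{r\geq R/2}\Big(|h''(r)|+\frac{|h'(r)|}{r}\Big)
+\|h'\|_\infty\, e^{-R/(4\sigma)}.
$$

\begin{theorem}\label{thm:main}
Let $c=c_h$ in general, and $c=\|h'\|_\infty/R$ in the spherical case. If
$N$ is equal to $N_0$, or is Poisson distributed with mean $N_0$, then
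$$
\big(\E\|\Phi_h(X)-A\|^2\big)^{1/2}
=O\Big(c+\|h\|_\infty\sqrt{\frac{n}{N_0}}\Big).
$$
\end{theorem}

The norm is taken to be $0$ if the sample is empty. By Markov's
inequality, $\|\Phi_h(X)-A\|$ is at most $\varepsilon^{-1/2}$ times this
bound with probability at least $1-\varepsilon$. Hence
Theorem~\ref{thm:main} contains both parts of \cite[Theorem~1]{CD}.
Indeed, the sampling term there is $\|h\|_\infty\sqrt{n\log N_0/N_0}$
(with $N_0\geq2$ understood), and the constant for the spherical case is
$$
c_h'=\sup_{r\geq R/\Theta(\log R)}
\frac{\log^2(R)\,|h''(r)|+|h'(r)|}{r}+\frac{\|h'\|_\infty}{R},
$$
of which we need only the last term.

\section{Mixtures on the sphere}

In the spherical case, the same proof yields an approximation by a block
constant matrix. This is a by-product and is not used for
Theorem~\ref{thm:main}. Let $B$ be the matrix whose entries in the $ij$
block all equal $\frac1N\iint h(\|z-z'\|)\,d\mu_i(z)\,d\mu_j(z')$.

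\begin{theorem}\label{thm:block}
In the spherical case, Theorem~\ref{thm:main} remains true with $B$ in
place of $A$. For either matrix, the suprema $\|h\|_\infty$ and
$\|h'\|_\infty$ may be taken over $[0,2\sqrt n]$.
\end{theorem}

For general kernels, such an approximation is obtained in
\cite[Theorem~2]{CD} with a larger error, and only for even components
that satisfy a Poincar\'e inequality. We also get the following
consequence.

\begin{corollary}\label{cor:op}
In the spherical case, let $g$ have a bounded derivative and let $n$ be
larger than a suitable constant. Then the second singular value of the
integral operator from $L^2(\mu_i)$ to $L^2(\mu_j)$ with kernel
$g(\|x-y\|^2/\sqrt n)$ is $O(\|g'\|_\infty/\sqrt n)$.
\end{corollary}

This removes the factor $\log^3 n$ from \cite[Corollary~4]{CD}, as its
authors expected to be possible.

\section{Proof of Theorem \ref{thm:main}}

Let $D=\mathbb{R}^n$ in general, and $D=S$ in the spherical case. So that
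each point remembers its component, we regard $\mu$ as a measure on $k$
disjoint copies of $D$, with $w_i\mu_i$ on the $i$th copy. Let $P$ be the
orthogonal projector of $L^2(\mu)$ that averages a function over each
copy, and let $Q=I-P$. Thus
\begin{equation}\label{eq:Q}
\|Qf\|_2^2=\sum_j w_j\sd_{\mu_j}(f)^2.
\end{equation}
For a bounded kernel $U$, we write $T_U$ for the operator
$g\mapsto\int U(\cdot,y)g(y)\,d\mu(y)$ on $L^2(\mu)$. The $L^p$ norms of
kernels refer to $\mu\otimes\mu$, so that $\|U\|_2=\|T_U\|_{\HS}$.
Finally, define the feature map
$$
\phi:D\to L^2(\mu),\qquad \phi(x)=h(\|x-\cdot\|).
$$

We first show that $Q\phi$ is $O(c)$-Lipschitz. We deduce that the kernel
underlying $\Phi_h(X)-A$ has operator norm $O(c)$ and Hilbert--Schmidt
norm $O(c\sqrt n)$. A variance computation then takes us to the sample.

\subsection{A Lipschitz property of $\phi$}

\begin{proposition}\label{prop:lip}
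The map $Q\phi$ is $O(c)$-Lipschitz on $D$. In the spherical case, so is
$\phi$ itself.
\end{proposition}

\begin{proof}
Since $\phi$ is always $\|h'\|_\infty$-Lipschitz, we may assume $R>1$. In
the spherical case this forces $n\geq2$.

Fix $x\in D$ and a unit vector $v$, orthogonal to $x$ in the spherical
case. Consider the following functions of $y$:
$$
r=\|x-y\|,\qquad u=\frac{\langle x-y,v\rangle}{r},\qquad
f_{x,v}=h'(r)\,u,
$$
with $u=0$ at $y=x$. Then $|u|\leq1$, and for $y\neq x$ the number
$f_{x,v}(y)$ is the derivative of $h(\|\cdot-y\|)$ at $x$ in direction
$v$.

Fix a component $\mu_j$, and take norms and standard deviations with
respect to it. Let $\rho=\|r\|_2$. The mean of $\mu_j$ minimizes the mean
squared distance, so $\rho\geq R$. As $r$ is $1$-Lipschitz, its median
$m$ satisfies $|\rho-m|\leq\|r-m\|_2=O(1)$. Concentration therefore gives
\begin{equation}\label{eq:r}
\|r-\rho\|_2=O(1),\qquad \mu_j\{r<R/2\}=O(e^{-R/(2\sigma)}).
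\end{equation}
Now write
\begin{equation}\label{eq:key}
\rho\,u=\langle x-y,v\rangle+(\rho-r)\,u.
\end{equation}
The first term is $1$-Lipschitz in $y$, so it has standard deviation
$O(1)$. The second has $L^2$ norm $O(1)$ by (\ref{eq:r}).

\smallskip
\emph{General case.} By (\ref{eq:key}), we have $\sd(u)=O(1/\rho)$.
Splitting $f_{x,v}$ as $h'(\rho)u+(h'(r)-h'(\rho))u$, we get
$$
\sd(f_{x,v})\leq O\big(|h'(\rho)|/\rho\big)+\|h'(r)-h'(\rho)\|_2=O(c_h),
$$
where the last step uses (\ref{eq:r}) and the pointwise bound
$$
|h'(r)-h'(\rho)|\leq |r-\rho|\sup_{s\geq R/2}|h''(s)|
+2\|h'\|_\infty\mathbf{1}_{\{r<R/2\}}.
$$

\emph{Spherical case.} The first term of (\ref{eq:key}) is now
$-\langle y,v\rangle$, whose mean is $O(1)$ as well. Hence
$\|u\|_2=O(1/\rho)$, and $\|f_{x,v}\|_2=O(\|h'\|_\infty/R)$.

\smallskip
These bounds hold for every $j$. So $Qf_{x,v}$, and in the spherical case
$f_{x,v}$, has norm $O(c)$ in $L^2(\mu)$. To conclude, join
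$x_1,x_2\in D$ by a unit speed segment or great circle arc $\gamma$ in
$D$, of length at most $\frac\pi2\|x_1-x_2\|$. For each $y$, the function
$t\mapsto h(\|\gamma(t)-y\|)$ is Lipschitz, and $\gamma(t)=y$ for at most
one $t$. Thus
$$
\phi(x_2)-\phi(x_1)=\int f_{\gamma(t),\gamma'(t)}\,dt,
$$
and both claims follow from the triangle inequality in $L^2(\mu)$.
\end{proof}

\subsection{Decomposition of the kernel}

The first bound in the next lemma is the second use of concentration made
in \cite{CD}. The other bound is the one that makes sampling easy.

\begin{lemma}\label{lem:center}
Let $\psi:D\to L^2(\mu)$ be an $L$-Lipschitz map given by a bounded
kernel. For $x$ in the $i$th copy of $D$, let
$U(x,\cdot)=\psi(x)-\int\psi\,d\mu_i$. Then
$$
\|T_U\|=O(L)\qquad\text{and}\qquad \|U\|_2=O(L\sqrt n).
$$
\end{lemma}

\begin{proof}
If $\|g\|_2=1$, the function $F(x)=\langle\psi(x),g\rangle$ is
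$L$-Lipschitz and $T_Ug=QF$. So $\|T_Ug\|_2=O(L)$ by (\ref{eq:conc}) and
(\ref{eq:Q}). Next, for $x,x'$ independent with law $\mu_i$,
$$
\E\|U(x,\cdot)\|_2^2=\tfrac12\E\|\psi(x)-\psi(x')\|_2^2
\leq\tfrac12L^2\,\E\|x-x'\|^2=O(L^2n),
$$
because each coordinate has variance $O(1)$ by (\ref{eq:conc}). Averaging
over $i$ gives the second bound.
\end{proof}

Let $W$ be the kernel that this lemma associates with $\psi=Q\phi$. For
$y$ in the $j$th copy,
$$
\psi(x)(y)=h(\|x-y\|)-\int h(\|x-z\|)\,d\mu_j(z).
$$
Subtracting the mean in $x$ produces the other two terms in the
definition of $A$. Hence $W$ is symmetric, and the entries of
$\Phi_h(X)-A$ are exactly $W(x,y)/N$. By Proposition~\ref{prop:lip} and
Lemma~\ref{lem:center},
\begin{equation}\label{eq:W}
\|T_W\|=O(c),\qquad \|W\|_2=O(c\sqrt n),\qquad \sup|W|\leq4\|h\|_\infty.
\end{equation}

\subsection{Sample size}\label{sec:sample}

The following lemma adapts the two-step variance argument of \cite{FKV}
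to rows and columns indexed by the same sample.

\begin{lemma}\label{lem:sample}
Let $W$ be a bounded symmetric kernel, and let $x_1,\dots,x_N$ be
independent with law $\mu$, where $N\geq1$ is fixed. Let $M$ be the matrix
with entries $W(x_a,x_b)/N$ for $a\neq b$ and with zero diagonal. Then
$$
\E\|M\|^2\leq\|T_W\|^2+\frac{3\|W\|_4^2}{\sqrt N}.
$$
\end{lemma}

\begin{proof}
Put $W_a=W(x_a,\cdot)$, and let $V:\mathbb{R}^N\to L^2(\mu)$ send the
$a$th basis vector to $W_a/\sqrt N$. Since $\|M\|^2=\|M^2\|$ and
$\|V^*V\|=\|VV^*\|$, we have
\begin{equation}\label{eq:chain}
\|M\|^2\leq\|T_W\|^2+\|VV^*-T_W^2\|_{\HS}+\|M^2-V^*V\|_{\HS}.
\end{equation}

The kernel of $VV^*$ is $\frac1N\sum_aW_a(y)W_a(z)$. This is an average
of independent terms whose common mean is the kernel of $T_W^2$.
Integrating its variance over $y$ and $z$ gives
$$
\E\|VV^*-T_W^2\|_{\HS}^2\leq\frac{\E\|W_1\|_2^4}{N}
\leq\frac{\|W\|_4^4}{N}.
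$$

For the last term of (\ref{eq:chain}), fix $a,b$ and let $s\in\{1,2\}$ be
the cardinality of $\{a,b\}$. Then
$$
N^2(M^2-V^*V)_{ab}
=\sum_{l\notin\{a,b\}}\big(W_a(x_l)W_b(x_l)-\langle W_a,W_b\rangle\big)
-s\langle W_a,W_b\rangle.
$$
Given $x_a$ and $x_b$, the $N-s$ summands are independent and centered,
and the last term is constant. So the conditional second moment of the
right hand side is at most
$$
(N-s+s^2)\int W_a^2W_b^2\,d\mu\leq 3N\int\frac{W_a^4+W_b^4}{2}\,d\mu,
$$
whose expectation is $3N\|W\|_4^4$. Summing over the $N^2$ entries, we get
$$
\E\|M^2-V^*V\|_{\HS}^2\leq\frac{3\|W\|_4^4}{N}.
$$
It remains to take expectations in (\ref{eq:chain}), using the
Cauchy--Schwarz inequality and $1+\sqrt3\leq3$.
\end{proof}

We can now finish the proof. By (\ref{eq:W}),
$$
\|W\|_4^2\leq\sup|W|\cdot\|W\|_2=O\big(c\,\|h\|_\infty\sqrt n\big).
$$
For fixed $N\geq1$, Lemma~\ref{lem:sample} therefore gives
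$$
\E\|M\|^2=O\Big(c^2+c\,\|h\|_\infty\sqrt{\frac nN}\Big)
=O\Big(c^2+\|h\|_\infty^2\,\frac nN\Big).
$$
The matrix $\Phi_h(X)-A$ differs from $M$ by a diagonal matrix of norm at
most $4\|h\|_\infty/N$, so it obeys the same bound. If $N$ is Poisson with
mean $N_0$, we condition on $N$ and use
$$
\E\,\frac{\mathbf{1}_{\{N\geq1\}}}{N}\leq\E\,\frac{2}{N+1}
=\frac{2(1-e^{-N_0})}{N_0}\leq\frac{2}{N_0}.
$$
This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:block}}

Let $K$ be the operator on $L^2(\mu)$ with kernel $h(\|x-y\|)$. In the
spherical case, Proposition~\ref{prop:lip} lets us apply
Lemma~\ref{lem:center} to $\psi=\phi$, for which $T_U=QK$. Hence
$\|QK\|=O(c)$ and $\|QK\|_{\HS}=O(c\sqrt n)$. The entries of
$\Phi_h(X)-B$ are $W'(x,y)/N$, where $W'$ is the symmetric kernel of
$$
K-PKP=QK+P(QK)^*.
$$
Since also $|W'|\leq2\|h\|_\infty$, the kernel $W'$ satisfies the three
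bounds (\ref{eq:W}), and Section~\ref{sec:sample} applies to it
unchanged. Finally, in the spherical case the proofs evaluate $h$ and $h'$
only on $[0,2\sqrt n]$.\qed

\subsection{Proof of Corollary \ref{cor:op}}

Take $h(r)=g(r^2/\sqrt n)$ and the two-component mixture
$\frac12\mu_i+\frac12\mu_j$. On $[0,2\sqrt n]$ we have
$|h'|\leq4\|g'\|_\infty$, and $R^2=n-O(1)\geq n/2$ for $n$ large enough.
By the previous proof, $\|K-PKP\|=O(\|g'\|_\infty/\sqrt n)$. The operator
in the statement is twice an off-diagonal block of $K$, and the
corresponding block of $PKP$ has rank at most one.\qed

\end{document}
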